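# Hildreth's Method Can Take Almost Exponential Time on Well-Conditioned Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of sweeps that Dykstra's cyclic algorithm needs to approximate the nearest point in an intersection of $N$ half-spaces, where it coincides with Hildreth's method. Fix a relative accuracy $\varepsilon\le10^{-5}$, and let the normalized Lagrange multipliers have norm at most $2$. For large $N$, the worst-case number of sweeps lies between $\exp(c_1N/\log^3N)$ and $\exp(c_2\varepsilon^{-2}N/\log N)$. The explicit regularized parallel method solves the same problems in $O(N/\varepsilon^2)$ steps. The lower bound also holds for cyclic coordinate descent in nonnegative least squares.

**Mathematics Subject Classification:** 90C25, 90C20, 65K05, 68Q25

**Keywords:** Convex feasibility problem, Dykstra's algorithm, Hildreth's method, Tikhonov regularization, coordinate descent, worst-case complexity

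## 1. Introduction

Let $C_1,\dots,C_N$ be closed convex sets in a real Hilbert space, with projections $P_1,\dots,P_N$ and nonempty intersection $C$. Given $\bar x\notin C$, one wants to compute $x_*=P_C\bar x$ from the $P_j$ alone. The basic case, which arises in quadratic programming, restricted regression and image reconstruction, is that of half-spaces
$$C_j=\{x:\langle a_j,x\rangle\le\gamma_j\},\qquad a_j\ne0 .$$
We consider only this case.

The classical sequential method is Dykstra's algorithm [8], [5]. Starting from $x_0=\bar x$ and $q_{1-N}=\dots=q_0=0$, it computes
$$x_n=P_j(x_{n-1}+q_{n-N}),\qquad q_n=x_{n-1}+q_{n-N}-x_n,\qquad j\equiv n\pmod N. \tag{1.1}$$
One pass through $j=1,\dots,N$ is a *sweep*. For half-spaces, (1.1) is Hildreth's method of 1957 [12]: the current point is $x=\bar x-\sum_j\lambda_ja_j$, initially $\lambda=0$, and step $j$ is
$$\lambda_j\leftarrow\max\Big\{0,\ \lambda_j+\frac{\langle a_j,x\rangle-\gamma_j}{\|a_j\|^2}\Big\}. \tag{1.2}$$
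The standard result on its speed is due to Iusem and De Pierro [13] and to Deutsch and Hundal [7]. See [18], [20] for extensions.

**Theorem 1.1** *For each such problem there are $M>0$ and $\theta\in(0,1)$ with $\|x_n-x_*\|\le M\theta^n$ for all $n$.*

The constants depend on the problem, so this does not tell us how much work is needed for a few correct digits.

Buong and Son [6] proposed a parallel alternative,
$$z_{n+1}=z_n-\beta_n\Big(\sum_{j=1}^N(z_n-P_jz_n)+\alpha_n(z_n-\bar x)\Big), \tag{1.3}$$
which also converges strongly to $x_*$ for suitable parameters. It belongs to the family of iteratively regularized methods [1] and Halpern iterations [11].

To compare the two methods we use the size of the Lagrange multipliers. One can always write
$$\bar x-x_*=\sum_jv_j,\qquad \langle v_j,y-x_*\rangle\le0\quad(y\in C_j). \tag{1.4}$$
Let $\rho$ be the least possible value of $(\sum_j\|v_j\|^2)^{1/2}/\|\bar x-x_*\|$. We call $\|x-x_*\|/\|\bar x-x_*\|$ the *relative error* of $x$. With suitable parameters, (1.3) reaches relative error $\varepsilon$ within $N\rho^2/\varepsilon^2$ steps. Does Hildreth's method admit any bound polynomial in $N$, $\rho$ and $1/\varepsilon$?

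The published results known to us do not decide this. Dykstra's algorithm can stall for arbitrarily long [3], and cyclic coordinate descent can be arbitrarily slow to halve its objective gap [9]. These examples have fixed size, and the delay grows only as the starting point recedes or the initial gap tends to zero. The sublinear bound of Beck and Tetruashvili [4] involves the radius of a level set, which $\rho$ does not control. Kamri et al. [15] study numerically what happens when this radius is replaced by the initial distance. The closest lower bound is that of Sun and Ye [19]: on unconstrained quadratics, the cyclic order can be slower than the random order by a factor of order $N^2$.

We show that the answer is negative, and we determine the worst case up to powers of $\log N$ in the exponent. Let $S(N,\varepsilon)$ be the least number of sweeps after which the relative error of (1.1) stays at most $\varepsilon$, for every problem with $N$ half-spaces and $\rho\le2$. In Section 2 we prove that, for $0<\varepsilon\le10^{-5}$ and all large $N$,
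$$\exp\Big(\frac{c_1N}{\log^3N}\Big)\le S(N,\varepsilon)\le\exp\Big(\frac{c_2N}{\varepsilon^2\log N}\Big). \tag{1.5}$$

The slow example consists of well-conditioned equations, whose normals are equicorrelated as in [19], together with redundant inequalities. The cyclic order passes the error from the multiplier of one redundant inequality to that of the next with almost no loss. The multiplier roughly doubles at each transfer. Dimension reduction lets all the transfers share the same equations.

Throughout, $c_1,c_2$ and the constants in $O(\cdot)$ are positive and absolute, and arithmetic is exact. A superscript $t$ denotes a value at the end of sweep $t$. The symbol $[E]$ equals $1$ if the statement $E$ holds and $0$ otherwise.

## 2. Main result

We begin with four lemmas, of which the first two are standard. Put
$$f(\lambda)=\tfrac12\Big\|\bar x-\sum_j\lambda_ja_j\Big\|^2+\sum_j\gamma_j\lambda_j .$$
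Let $s_j^t$ be the slack $\gamma_j-\langle a_j,x\rangle$, measured immediately after step $j$ of sweep $t$.

**Lemma 2.1** *(i) We have $s_j^t\ge0$ and $s_j^t\lambda_j^t=0$.*

*(ii) A step that changes $\lambda_j$ by $d$ decreases $f$ by at least $\frac12\|a_j\|^2d^2$.*

*(iii) If $a_{j+1}=-a_j$ and $\gamma_j=\gamma_{j+1}=0$, then $\langle a_j,x\rangle=0$ after step $j+1$.*

**Proof.** Step (1.2) minimizes $f$ over $\lambda_j\ge0$. The derivative at the minimizer is $s_j^t$, and the second derivative is $\|a_j\|^2$. This gives (i) and (ii). In (iii), $\langle a_{j+1},x\rangle\ge0$ after step $j$, so the maximum in step $j+1$ is attained by its second term. ∎

**Lemma 2.2** (Johnson and Lindenstrauss [14]) *Let $0<\eta<1$, and let $M$ subspaces of dimension at most $D$ be given in a Euclidean space. There is a linear map $\Pi$ into $\mathbb R^r$, with $r=O(\eta^{-2}(D+\log M))$, such that*
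$$|\langle\Pi x,\Pi y\rangle-\langle x,y\rangle|\le\eta\|x\|\|y\|$$
*whenever $x$ and $y$ lie in the same one of these subspaces.*

This form follows from the usual one for finite sets, applied with error $\eta/2$ to $\frac14$-nets of the unit spheres. Each net needs at most $9^D$ points.

For an integer $L\ge4$ put $m=2^L$. Let $\kappa$ be the odd function on $\mathbb Z$ with
$$\kappa(d)=2^{1-d}+\frac1L\min\{1,2^{d-L}\}+\frac1m\qquad(d\ge1),$$
and define the odd function
$$X(d)=\tfrac54\kappa(d)-\tfrac12\kappa(d-1)-\tfrac12\kappa(d+1).$$
This difference operator annihilates $2^d$ and $2^{-d}$. Hence $X(1)\ge1$ and
$$X(d)=\frac1{4m}+\begin{cases}0,&2\le d<L,\\ 1/(2L),&d=L,\\ 1/(4L),&d>L.\end{cases} \tag{2.1}$$

**Lemma 2.3** *There are $r=O(L^3)$ and vectors $\phi_k,\psi_k\in\mathbb R^r$, $1\le k\le m$, with $\|\phi_k\|\le3$ and $\frac12\le\|\psi_k\|\le3$, such that $K_{kl}=\langle\phi_k,\psi_l\rangle-\langle\phi_l,\psi_k\rangle$ satisfies*
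$$|K_{kl}-\kappa(k-l)|\le\frac{[\,|k-l|>L\,]}{9L}. \tag{2.2}$$

**Proof.** We use the classical dyadic decomposition of a triangular matrix (compare [16]). Take an orthonormal family consisting of $e_1,\dots,e_m$ and one vector $e'_w$ for each binary word $w$ of length less than $L$. For $\iota\in\{0,1\}$, let $B_\iota(k)$ be the set of words $w$ such that $w\iota$ is a prefix of the $L$-digit binary expansion of $k-1$. Then $B_1(k)\cap B_0(l)$ has exactly $[k>l]$ elements. With $\theta=1/L+1/m$, put
$$\phi_k^0=\sum_{l<k}(\kappa(k-l)-\theta)e_l+\sqrt\theta\sum_{w\in B_1(k)}e'_w,\qquad \psi_l^0=e_l+\sqrt\theta\sum_{w\in B_0(l)}e'_w .$$
Then $\langle\phi_k^0,\psi_l^0\rangle=[k>l]\,\kappa(k-l)$. Since $\theta L\le\frac54$ and $\sum_{d\ge1}(\kappa(d)-\theta)^2\le\frac43+\frac1L$, we have $\|\phi_k^0\|\le2$ and $1\le\|\psi_l^0\|\le2$.

Let $E_k=\operatorname{span}\{\psi_l^0:|l-k|\le L\}$. Apply Lemma 2.2 with $\eta=1/(250L)$ to the $m^2$ subspaces $E_k+\mathbb R\phi_k^0+\mathbb R\psi_l^0$. Their dimensions are at most $2L+3$, so $r=O(L^3)$.

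The map $\Pi$ is injective on $E_k$. The functional
$$\Pi x\mapsto\langle\phi_k^0,x\rangle-\langle\Pi\phi_k^0,\Pi x\rangle\qquad(x\in E_k)$$
has norm at most $2\eta/\sqrt{1-\eta}\le3\eta$. Let $\delta_k\in\Pi E_k$ represent it, and put $\phi_k=\Pi\phi_k^0+\delta_k$ and $\psi_l=\Pi\psi_l^0$. The norm bounds follow.

The difference $\langle\phi_k,\psi_l\rangle-\langle\phi_k^0,\psi_l^0\rangle$ vanishes for $|k-l|\le L$, and its absolute value is always at most $4\eta+9\eta$. Since $26\eta<1/(9L)$, we obtain (2.2). ∎

The next lemma is used only for the upper bound. Its determinant estimate is a finite-dimensional form of the classical weak-type inequality for triangular truncation [10].

**Lemma 2.4** *Let $U$ be the strictly upper triangular part of the Gram matrix $\Gamma$ of $N$ unit vectors, and let $\delta\ge1$. If $y_1,\dots,y_M$ lie in the unit ball of $\mathbb R^N$ and $\|U^T(y_i-y_k)\|\ge3\delta$ for $i\ne k$, then $M\le e^{8N/\delta}$.*

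**Proof.** Put $Y=U-U^T$ and $Z(\tau)=\delta I+Y+\tau\Gamma$ for $\tau\ge0$. Both $Z(\tau)$ and its inverse have positive definite symmetric part. Hence $\det Z>0$ and $(\log\det Z)'=\operatorname{tr}(Z^{-1}\Gamma)\ge0$. As $Z(1)=(\delta+1)I+2U$ is triangular,
$$\det(I+Y^TY/\delta^2)=\det(I+Y/\delta)^2\le(1+1/\delta)^{2N}\le e^{2N/\delta}.$$
Also $\det(I+\Gamma^2/\delta^2)\le\det(I+\Gamma/\delta)^2\le e^{2N/\delta}$, because $\operatorname{tr}\Gamma=N$.

Let $\sigma_k$ be the singular values of $V=(I+2U^T)/\delta=(\Gamma-Y)/\delta$. We have $\frac12V^TV\preceq(\Gamma^2+Y^TY)/\delta^2$. The inequality $\det(I+A+B)\le\det(I+A)\det(I+B)$, valid for positive semidefinite $A$ and $B$, therefore gives
$$\prod_k(1+\sigma_k^2/2)\le e^{4N/\delta}.$$

The points $Vy_i$ are at mutual distance at least $4$. Project them onto the span of the left singular vectors with $\sigma_k>1$. Each point moves by at most $1$, so the projections are at mutual distance at least $2$. They lie in the ellipsoid $\mathcal E$ with semiaxes $\sigma_k>1$. The open unit balls around them are disjoint and contained in $2\mathcal E$. Comparing volumes,
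$$M\le\prod_{\sigma_k>1}2\sigma_k\le\prod_k(1+\sigma_k^2/2)^2\le e^{8N/\delta}.\qquad∎$$

We first record the estimate for the parallel method. Rates of this kind are known (see [2]), and we include one with explicit constants only for comparison. Our parameters differ from those of [6], where $\beta_n\to0$.

**Theorem 2.1** *Let $z_0=\bar x$, $\alpha_n=N/(n+1)$ and $\beta_n=1/(N+\alpha_n)$ in (1.3). Then the relative error of $z_n$ is at most $\rho\sqrt{N/(n+1)}$.*

**Proof.** We may assume that $x_*=0$ and $\|\bar x\|=1$. With optimal $v_j$ in (1.4),
$$z_{n+1}=\frac{n+1}{n+2}\cdot\frac1N\sum_j(P_jz_n+\alpha_nv_j).$$
By (1.4), $\|P_jz_n+\alpha_nv_j\|^2\le\|z_n\|^2+\alpha_n^2\|v_j\|^2$. Hence
$$(n+2)^2\|z_{n+1}\|^2\le(n+1)^2\|z_n\|^2+N\rho^2.$$
Since $\|z_0\|^2\le N\rho^2$, the claim follows by induction. ∎

The following is our principal result.

**Theorem 2.2** *For every sufficiently large $N$ there are $N$ half-spaces with $\gamma_j=0$, in a Euclidean space of dimension at most $N$, and a point $\bar x\ne0$ such that:*

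*(i) $x_*=0$, $\rho\le\sqrt2$, and $d(x,C)^2\le2\sum_jd(x,C_j)^2$ for all $x$;*

*(ii) the relative error of (1.1) exceeds $10^{-5}$ throughout the first $\exp(c_1N/\log^3N)$ sweeps.*

**Proof.** *Step 1: the system.* Take $L$, $m$, $r$, $\phi_k$, $\psi_k$ as in Lemma 2.3, and put
$$p=512m,\qquad \nu=4pr,\qquad b=2^{-10},\qquad b_k=2^{1-k}b .$$
Split the coordinates of $\mathbb R^\nu$ into $r$ consecutive blocks, each made of four consecutive quarters of length $p$. Let $F_s$ and $G_s$ be supported on block $s$ and constant on its quarters, with respective values
$$\frac1{2\sqrt p}(1,1,-1,-1)\qquad\text{and}\qquad\frac1{2\sqrt p}(1,-1,-1,1).$$
These $2r$ vectors are orthonormal. Put
$$u_k=\sum_{s=1}^r(\phi_{ks}F_s+\psi_{ks}G_s).$$
Then $\frac14\le\|u_k\|^2\le18$, and the coordinates of $u_k$ sum to zero on every block.

Let $R$ be the $\nu\times\nu$ matrix with $R_{ij}=[i>j]$. Direct summation gives $\langle F_s,(R-R^T)G_s\rangle=p$, and vectors from different blocks contribute zero to this skew form. Also $R+R^T=-I$ on vectors with zero sum. Finally, $R^T$ acts on $u_k$ as its block diagonal part does. Therefore
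$$\langle u_k,Ru_l\rangle=\frac p2K_{kl}-\frac12\langle u_k,u_l\rangle,\qquad\|R^Tu_k\|\le4p\|u_k\|. \tag{2.3}$$

Write points of $\mathbb R\times\mathbb R^\nu\times\mathbb R$ as $x=(\zeta,y,\xi)$, and let $\bar x=(0,u_1,0)$. The constraints are visited in the following order:

(a) $\langle u_k,y\rangle\le b_k\xi$ for $k=1,\dots,m$, with normals $a_k=(0,u_k,-b_k)$;

(b) $\zeta+y_j=0$ for $j=1,\dots,\nu$, each written as two consecutive opposite inequalities with normals $\pm h_j$, where $h_j=(1,e_j,0)$;

(c) $\xi\ge0$, repeated until there are $N$ inequalities in all.

This requires $N\ge m+2\nu+1$, and $m+2\nu+1=O(2^LL^3)$. We can therefore choose $L$ so that $m$ is at least a constant multiple of $N/\log^3N$.

Since $u_k$ has zero sum, (b) and (c) imply (a). Moreover
$$(0,u_k,0)=\sum_ju_{kj}h_j. \tag{2.4}$$
Taking $k=1$ shows that $\bar x\perp C$, so $x_*=0$. It also gives $\rho\le\sqrt2$. The Gram matrix of the $h_j$ dominates the identity, so
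$$d(x,C)^2\le\sum_j\langle h_j,x\rangle^2+\min\{\xi,0\}^2 .$$
Since $\|h_j\|^2=2$, this proves (i).

*Step 2: elementary bounds.* For the rest of this proof, $\lambda\in\mathbb R_+^m$ denotes the multipliers of (a), and $\mu_j$ is the multiplier of $h_j$ minus that of $-h_j$. By induction the multipliers of (c) stay zero, and
$$y=u_1-\sum_k\lambda_ku_k-\mu,\qquad\xi=\sum_kb_k\lambda_k\ge0. \tag{2.5}$$

Let the superscript $0$ denote the state after the very first step. Repeating that step changes nothing, so sweep $1$ may be regarded as a full sweep from this state. Direct calculation gives
$$\lambda_1^0=\frac{\|u_1\|^2}{\|u_1\|^2+b^2}\in[1-4b^2,1],\qquad\|x^0\|\le b .$$
Here $f=\frac12\|x\|^2$, so $\|x\|$ never increases by Lemma 2.1(ii). As $\frac14\le\|a_k\|^2\le19$, the same lemma and the Cauchy–Schwarz inequality yield
$$\xi^t\le\|x^t\|\le b,\qquad s_k^t\le5b,\qquad\sum_k\lambda_k^t\le1+2b\sqrt{mt}. \tag{2.6}$$

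*Step 3: a linear identity.* Let $\Delta$ denote the change during sweep $t$. By the definition of the slack and Lemma 2.1(iii),
$$s_k^t=b_k\xi^{t-1}-\langle u_k,y^{t-1}\rangle+\sum_{l\le k}\langle a_k,a_l\rangle\Delta\lambda_l,$$
$$\langle h_j,x^{t-1}\rangle=\sum_lu_{lj}\Delta\lambda_l+\big((2I+R)\Delta\mu\big)_j .$$
Multiply the second equation by $u_{kj}$ and sum over $j$. By (2.4), its left side becomes $\langle u_k,y^{t-1}\rangle$. Substitute this into the first equation, and use $\Delta\mu=-\sum_lu_l\Delta\lambda_l-\Delta y$ from (2.5). The result is
$$\Delta Q_k=\frac2p\,(s_k^t-b_k\xi^{t-1}), \tag{2.7}$$
where
$$Q_k=\sum_l\tilde K_{kl}\lambda_l+\frac2p\langle u_k,(2I+R)y\rangle,$$
$$\tilde K_{kl}=\frac2p\Big([l\le k]\langle a_k,a_l\rangle+\langle u_k,(I+R)u_l\rangle\Big).$$
By (2.2) and (2.3),
$$|\tilde K_{kl}-K_{kl}|\le\frac{56}p<\frac1{9m},\qquad|\tilde K_{kl}|\le2, \tag{2.8}$$
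and the last term of $Q_k$ has absolute value at most $35\|x\|$.

For $1\le i<m$ define
$$W_i=b_i\big(Q_{i+1}-\tfrac12Q_i\big),\qquad g_{il}=b_i\big(\tilde K_{i+1,l}-\tfrac12\tilde K_{il}\big).$$
Then
$$|g_{il}|\le3b_i,\qquad\Big|W_i-\sum_lg_{il}\lambda_l\Big|\le60\,b_i\|x\|. \tag{2.9}$$
Since $b_{i+1}=b_i/2$, the terms containing $\xi$ in (2.7) cancel:
$$\Delta W_i=\frac{b_i}p\,(2s_{i+1}^t-s_i^t). \tag{2.10}$$
By Lemma 2.1(i), *the quantity $W_i$ cannot decrease in a sweep that ends with $\lambda_i>0$.*

*Step 4: comparison of $W_i$ and $W_{i+1}$.* Let $i\le m-2$ and $d=l-i-1$. By (2.2) and (2.8),
$$\frac{g_{i+1,l}-g_{il}}{b_i}=\tfrac12\tilde K_{i+2,l}-\tfrac54\tilde K_{i+1,l}+\tfrac12\tilde K_{il}\ \ge\ X(d)-\frac1{4m}-\frac{[\,|d|\ge L\,]}{4L}.$$
We estimate the right side by (2.1).

- If $d\ge1$, it is nonnegative.
- If $d=0$ or $-L<d\le-2$, it is at least $-1/(2m)$, and $b_i\le2b_l$.
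- If $d\le-L$, it is at least $-1$, and $b_i\le2b_l/m$.

The only case omitted is $d=-1$, that is, $l=i$. Thus
$$g_{i+1,l}\ge g_{il}\quad(l\ge i+2),\qquad g_{i+1,l}\ge g_{il}-\frac{2b_l}m\quad(l\ne i). \tag{2.11}$$
Together with (2.5), (2.6) and (2.9), this shows that
$$W_{i+1}^t\ge W_i^t-\frac{2b}m-90\,b_ib\qquad\text{whenever }\lambda_i^t=0. \tag{2.12}$$

We also have $g_{il}\le6b_l$ for all $i$ and $l$. For $l\le i+1$ this follows from (2.9). For $l\ge i+2$, the first part of (2.11) gives $g_{il}\le g_{l-1,l}\le6b_l$. Consequently
$$W_i\le6\xi+60b\|x\|\le7\|x\|. \tag{2.13}$$

*Step 5: conclusion.* Put $i_0=m/8$ and $t_1=0$. For $i\le i_0$, let $t_{i+1}$ be the first $t\ge t_i$ with $\lambda_i^t=0$, or $\infty$ if there is none.

Since $\kappa(1)\ge1+1/m$, we get $g_{11}\ge b$ from (2.2) and (2.8). Hence $W_1^0\ge b-61b^2$. Between $t_i$ and $t_{i+1}$, only the last sweep can decrease $W_i$. By (2.6) and (2.10), that decrease is at most $b_ib$. At time $t_{i+1}$ we pass from $W_i$ to $W_{i+1}$ by (2.12). Since $\sum_ib_i\le2b$, we conclude that
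$$W_i^t\ge b-61b^2-182b^2-\frac{2b\,i_0}m\ge\frac b2 \tag{2.14}$$
for all $i\le i_0$ and all finite $t$ with $t_i\le t\le t_{i+1}$.

On the other hand, (2.6) and (2.9) give $W_i^t\le b_i(4+\sqrt{mt})$. If $t_{i_0}$ is finite, then (2.14) forces
$$\sqrt{m\,t_{i_0}}\ge2^{i_0-2}-4 .$$
So in either case $t_{i_0}>2^{m/8}$ when $m$ is large.

The time $t=2^{m/8}$ therefore lies in $[t_i,t_{i+1}]$ for some $i<i_0$. By (2.13) and (2.14),
$$\|x^t\|\ge\frac b{14}>10^{-5}\sqrt{18}\ge10^{-5}\|\bar x\|.$$
As $\|x\|$ never increases, the same bound holds at every earlier step. Our choice of $m$ now gives (ii). ∎

The next theorem shows that no system of half-spaces with bounded $\rho$ is much worse. In particular, the logarithm in Theorem 2.2 cannot be removed entirely.

**Theorem 2.3** *Let $N\ge2$ and $0<\varepsilon<1$. For any $N$ half-spaces with nonempty intersection and any $\bar x\notin C$, the relative error of (1.1) stays at most $\varepsilon$ after*
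$$(\rho+2)^2\exp\Big(O\Big(\frac N{\varepsilon^2\log N}\Big)\Big)$$
*sweeps.*

**Proof.** After translating and rescaling, we may assume that $x_*=0$, $\|\bar x\|=1$ and $\|a_j\|=1$. Then $\gamma_j\ge0$, so $f\ge\frac12\|x\|^2$, and $f(0)=\frac12$. By (1.4) there is $\lambda^*\ge0$ with $f(\lambda^*)=0$ and $\|\lambda^*\|=\rho$. Since $f$ never increases, it suffices to bound every $T\ge1$ with $f(\lambda^T)\ge\varepsilon^2/2$.

Put $d^t=\lambda^t-\lambda^{t-1}$ and $w^t=\lambda^t-\lambda^*$, where now $\lambda^0=0$. Lemma 2.1(ii) gives $\sum_t\|d^t\|^2\le1$. Let $U$ be the strictly upper triangular part of the Gram matrix of the $a_j$. Then $\nabla f(\lambda^t)=s^t+Ud^t$. Convexity and Lemma 2.1(i) give
$$f(\lambda)\ge f(\lambda^t)+\langle Ud^t,\lambda-\lambda^t\rangle\qquad(\lambda\ge0).$$
Taking $\lambda=\lambda^*$ and $\lambda=\lambda^{t'}$, we obtain
$$\langle Ud^t,w^t\rangle\ge\frac{\varepsilon^2}2,\qquad\langle Ud^t,w^{t'}\rangle\le\langle Ud^t,w^t\rangle\qquad(1\le t\le t'\le T). \tag{2.15}$$

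Let $r_i=2^i(\rho+2)$ and $\ell_t=r_0+\sum_{t'\le t}\|d^{t'}\|$, so that $\|w^t\|\le\ell_t$. Define $M\ge0$ by $r_M<\ell_T\le r_{M+1}$. We claim that $M=O(\varepsilon^{-2}N/\log N)$. In proving this we may assume that $\delta:=\varepsilon^2M/96\ge1$.

For $1\le i\le M$ put $I_i=\{t:r_{i-1}<\ell_t\le r_i\}$. Since $\|d^t\|\le1$,
$$\sum_{t\in I_i}\|d^t\|\ge r_i-1-r_{i-1}\ge r_i/4 .$$
Call $i$ *good* if $\sum_{t\in I_i}\|d^t\|^2\le2/M$. At least $M/2$ indices are good. For each of them choose $t_i\in I_i$ with $\|d^{t_i}\|\le8/(Mr_i)$, and put $y_i=w^{t_i}/r_i$. Then $\|y_i\|\le1$.

If $i<k$ are good, (2.15) gives
$$\langle Ud^{t_i},y_i-y_k\rangle\ge\Big(\frac1{r_i}-\frac1{r_k}\Big)\langle Ud^{t_i},w^{t_i}\rangle\ge\frac{\varepsilon^2}{4r_i}.$$
Hence $\|U^T(y_i-y_k)\|\ge\varepsilon^2M/32=3\delta$. Lemma 2.4 yields $M\log(M/2)\le768N/\varepsilon^2$. Either $M\le2\sqrt N$ or $\log(M/2)\ge\frac12\log N$, and the claim follows in both cases.

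Finally, $\|U\|\le N$ and (2.15) imply $\|d^t\|\ge\varepsilon^2/(2Nr_{M+1})$ for $t\le T$. Summing the squares gives $T\le4N^2\varepsilon^{-4}r_{M+1}^2$, which is the asserted bound. ∎

Theorems 2.2 and 2.3 prove (1.5). When all $\gamma_j=0$, the iteration (1.2) is cyclic coordinate descent for a nonnegative least squares problem. Normalizing $\bar x$ and the normals in Theorem 2.2 therefore gives the following.

**Corollary 2.1** *For every sufficiently large $N$ there are a matrix $A$ with $N$ unit columns and at most $N$ rows, a unit vector $\bar x$, and $\lambda^*\ge0$ with $A\lambda^*=\bar x$ and $\|\lambda^*\|\le\sqrt2$, which have the following property. Cyclic exact coordinate minimization of $\|\bar x-A\lambda\|^2$ over $\lambda\ge0$, started at $0$, has $\|\bar x-A\lambda\|>10^{-5}$ throughout its first $\exp(c_1N/\log^3N)$ sweeps.*

**Remarks.**

1. If the coordinates in Corollary 2.1 are chosen independently and uniformly at random, the estimate of Lu and Xiao [17] gives $\mathbb E\|\bar x-A\lambda\|^2\le3/(t+1)$ after $tN$ steps. With sign constraints, the gap between the cyclic and the random order is thus almost exponential in $N$.

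2. The example can be written down with polynomially many bits. The strict inequality in (2.8) leaves room to round the numbers $\phi_{ks}/(2\sqrt p)$ and $\psi_{ks}/(2\sqrt p)$ to $O(\log N)$ binary places, and the $b_k$ are powers of $2$.

3. The set $C$ in Theorem 2.2 has empty interior, and some such thinness is necessary. Suppose that $C$ contains a ball of radius $\sigma$ centered at $z$. For unit normals, Lemma 2.1(ii) with the origin at $z$ gives $\sum_j\lambda_j^t\le\|\bar x-z\|^2/(2\sigma)$. By (2.15), the number of sweeps is then polynomial in $N$, $\rho$, $1/\varepsilon$ and $\|\bar x-z\|^2/(\sigma\|\bar x-x_*\|)$.

4. We have not optimized the constant $10^{-5}$, and we do not know the correct power of $\log N$ in (1.5).
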